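# The Value of an Expert in Time-varying Gaussian Process Bandit Optimization: a log-star law for side queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit optimization of a time-varying reward in the unit ball of a Reproducing Kernel Hilbert Space (RKHS), when the learner can also put side queries to an expert. All observations carry Gaussian noise, and the drift may follow any model that is invariant under time shifts. We ask how much the side queries can be worth.

Suppose that $q\ge1$ side queries per step, on average, give dynamic regret at most $T^\alpha$ at every horizon $T$, with $\alpha<1$. For every continuous kernel on a compact domain, we prove that the expert can be removed. The average regret without it is $O(\sqrt{\gamma(n)/n})$ for any $n\ge1$ with $n\gamma(qn)\le\log^*T$, where $\gamma$ is the maximum information gain over weighted designs and $\log^*$ is the iterated logarithm.

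The iterated logarithm cannot be improved. For fixed $q$, and $\alpha$ at least the static regret exponent, the largest expert-free regret among such models is $\Theta\big(T\sqrt{\log\log^*T/\log^*T}\big)$ for a fixed number $K\ge8$ of arms. On $[0,1]^d$, it is $T(\log^*T)^{-1/2+o(1)}$ for the squared exponential kernel and $T(\log^*T)^{-\nu/(2\nu+2d)+o(1)}$ for the Matérn-$\nu$ kernel. If $q$ may depend on $T$, then in these three cases it is linear in $T$ exactly when $\gamma(q)=\Omega(\log^*T)$.

**Keywords:** Gaussian processes · Bandit feedback · Side queries · Information gain · Time-varying optimization.

## 1 Introduction

A learner faces a sequence $f=(f_t)_{t\ge1}$ of reward functions on a compact set $\mathcal D\subset\mathbb R^d$. At step $t$ it plays $x_t$ and sees $y_t=f_t(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$. Its dynamic regret is

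$$\sum_{t=1}^T r(f_t,x_t),\qquad r(g,x):=\max_{\mathcal D}g-g(x).$$

Persistent drift usually makes this quantity linear in $T$. Mauduit, Berthier and Simonetto [12] proposed to let the learner obtain further noisy evaluations of $f_t$ from an *expert*, at no cost in regret. They asked how many such side queries are needed to recover the regret of a static problem.

The answer depends on what is known about the drift. We study the question for all descriptions of the drift at once, under two assumptions. The first is the usual spatial regularity.

**Assumption 1.** The kernel $k$ is continuous, $\max_xk(x,x)=1$, and every $f_t$ lies in the unit ball $\mathcal B$ of its RKHS $\mathcal H_k$.

In particular $|f_t|\le1$ and $0\le r\le2$. The second says that the learner's knowledge has no preferred origin of time.

**Assumption 2.** The sequence $f$ is fixed in advance and belongs to a known nonempty set $\mathcal M\subset\mathcal B^{\mathbb N}$. If $(f_1,f_2,\dots)\in\mathcal M$, then $(f_2,f_3,\dots)\in\mathcal M$.

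We call such a set a *model*. Examples are the bounded increments of [12], a variation budget on every window, periodic rewards, and rewards driven by an autonomous differential equation.

Take a model in which an expert restores a polynomial regret rate, such as $\sqrt T$. How large can the regret be without the expert? We show that a bounded query rate never separates $\sqrt T$ from $T$. It can, however, separate $\sqrt T$ from $T$ divided by a power of $\log^*T$, and we determine that power.

### 1.1 Related work

Srinivas et al. [19] bounded the regret of static kernel bandits through the information gain, and Scarlett et al. [17] gave lower bounds. Time-varying rewards have mostly been treated one model at a time. Bogunovic et al. [4] consider a Markov drift, and variation budgets are studied in [3, 5, 9].

The closest works are [12] and its sequel [13]. The sequel gives upper and lower bounds on the number of side queries under a stochastic uncertainty injection model. Additional observations have also been studied for static bandits [7] and for adaptive regret [11].

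Two works treat broad families of drifts without side queries. Min and Russo [14] bound the Bayesian regret per step in terms of the entropy rate of the optimal action. The last step of our upper bound follows the same principle. Bardou and Thiran [2] relate the no-regret property for Gaussian priors to the temporal spectrum. We know of no earlier result that compares the regret rates with and without side queries over all models.

Several of our tools are borrowed. Pigeonholing an information quantity over widely separated scales is in the spirit of Tao's entropy decrement argument [20]. Lemma 2 uses the reversed divergence known as lautum information [16], and inequality (9) is the log-loss bound for Gaussian process regression [18]. Algorithm 1 is Exp4 [1] with a regularized, bias-corrected kernel estimator as in [8, 22], and with Catoni's transform [6] for the unbounded noise. The lower bound hides coded information at many scales, an idea reminiscent of Ornstein and Weiss [15].

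### 1.2 Contributions

- For every kernel and every model, we convert a regret bound $O(T^\alpha)$, $\alpha<1$, with side queries into an explicit regret bound without them (Theorem 1). The constant does not depend on the kernel.
- We show that the conversion is optimal, jointly in the horizon and the average query rate, when $\alpha$ is at least the static exponent (Theorem 2). For $K\ge8$ arms the bounds match up to constants. For the squared exponential and Matérn kernels they match up to powers of $\log\log^*T$.
- In these three cases, we find the smallest query rate at which an expert can turn linear regret into $T^\alpha$ in some model. It is given by $\gamma(q)\asymp\log^*T$ (Corollary 1), far below the logarithmic rate considered in [12].

## 2 Problem setting

### 2.1 Side queries

A policy knows $\mathcal M$, $k$, $\sigma$ and its horizon $T$, and it may randomize. At step $t$, before or after playing, it may ask side queries at adaptively chosen points. A query at $x$ returns $f_t(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An *evaluation* is either an action or a side query.

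A policy has *query rate* $q$ if it asks at most $qT$ side queries in total on every run. With the infimum taken over such policies, set

$$R_T(\mathcal M,q)=\inf\ \sup_{f\in\mathcal M}\ \mathbb E\sum_{t=1}^Tr(f_t,x_t).$$

By Assumption 2 a policy can be restarted, so

$$R_T(\mathcal M,0)/T\le2R_N(\mathcal M,0)/N\qquad\text{for }N\le T.\tag{1}$$

For a fixed $\alpha\in(0,1)$, the *value of the expert* is

$$V_T(q)=\sup\big\{R_T(\mathcal M,0):\ \mathcal M\text{ is a model with }R_N(\mathcal M,q)\le N^\alpha\text{ for all }N\ge1\big\}.\tag{2}$$

Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. Then $\log^*T=\min\{j:\tau_j\ge T\}$. Logarithms are natural unless a base is shown, and $\mathrm I$ denotes mutual information.

**Remark 1.** Bounded increments alone do not give a model that qualifies in (2). Let $g\in\mathcal B$ be nonconstant, $q\ge1$ and $a=\min\{1/2,\sigma/(4\sqrt q)\}$. Let $f_t=\pm ag$ with independent fair signs. The evaluations, of which there are at most $2qT$, carry at most $qTa^2/\sigma^2\le T/16$ nats about the signs. By Fano's inequality, any guess of the signs is wrong on at least a quarter of them on average.

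Now guess the sign for which $x_t$ has the smaller regret. Since $r(g,x)+r(-g,x)=\max g-\min g$, the expected regret is $\Omega(T/\sqrt q)$. Thus the $\tilde O(\sqrt T)$ bound stated in [12] for polylogarithmic $q$ cannot hold in expectation over all sequences allowed there, if the expert has a fixed positive noise variance. We do not use that bound.

### 2.2 Information gain

Write $\phi_x=k(x,\cdot)$, and $\Sigma_\mu=\int\phi_x\otimes\phi_x\,\mu(dx)$ for a probability measure $\mu$ on $\mathcal D$. Define

$$\gamma(u)=\sup_\mu\tfrac12\log\det(\mathrm{Id}+u\Sigma_\mu),\qquad D_n=1+\sup_\mu\operatorname{tr}\big[n\Sigma_\mu(\mathrm{Id}+n\Sigma_\mu)^{-1}\big].$$

These are the maximum information gain over weighted designs and, up to the added 1, the effective dimension. Our three *standard kernels* are listed below, with the exponent $\alpha_k$ of their static regret.

| Kernel | $\bar\gamma(u)$ | $\alpha_k$ |
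|---|---|---|
| $K$ arms: $k(x,x')=\mathbf 1\{x=x'\}$ on $K\ge8$ points | $\log(2u)$ | $1/2$ |
| Squared exponential (SE) on $[0,1]^d$, length-scale $l$ | $\log^{d+1}(16u)/(\log\log(16u))^d$ | $1/2$ |
| Matérn-$\nu$ on $[0,1]^d$, $\nu>0$ | $u^{d/(2\nu+d)}$ | $\frac{\nu+d}{2\nu+d}$ |

The next proposition gathers routine facts. It is proved in Appendix A.

**Proposition 1.** *Let $n\ge1$.*

1. *$\gamma$ is concave and nondecreasing, $\gamma(0)=0$, and $\gamma(u)\ge\frac12\log(1+u)$.*
2. *$D_n\le5\gamma(n)$, and $D_n/n\to0$ as $n\to\infty$. For $K$ arms, $D_n\le K+1$.*
3. *Some finitely supported $\mu$ satisfies $\langle\phi_x,(\mathrm{Id}+n\Sigma_\mu)^{-1}\phi_x\rangle\le D_n/n$ for all $x$.*
4. *For a standard kernel, $\gamma(u)\le C\bar\gamma(u)$ for all $u\ge1$, with $C$ depending on the kernel.*

## 3 Removing the expert

The conversion has three steps.

**First**, a policy with very small regret must have foresight. Noisy answers collected over $L$ steps cannot turn a likely mistake into an extremely unlikely one. So the policy could have chosen good actions for these $L$ steps before they began.

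**Second**, foresight uses up information. In a thought experiment, we run $J$ policies with very different horizons side by side. The information that they hold about their own futures, summed over the $J$ policies, is controlled by the information gain. One of them therefore plans well while knowing almost nothing.

**Third**, the law of that policy's plans is a good prior $\pi$ on action paths. Algorithm 1 competes with such a prior using bandit feedback only.

> **Algorithm 1.** Exponential weights over action paths
>
> **Require:** a probability measure $\pi$ on $\mathcal D^N$ and $n\ge1$. Set $v=1+\sigma^2$, $\eta=(vnD_n)^{-1/2}$ and $\pi_1=\pi$.
>
> For $t=1,\dots,N$:
> 1. Let $p_t$ be the $t$-th marginal of $\pi_t$, and $\Lambda_t=\Sigma_{p_t}+\mathrm{Id}/n$.
> 2. Play $x_t\sim p_t$ and observe $y_t$.
> 3. Set $u_t(x)=\eta y_t\langle\phi_x,\Lambda_t^{-1}\phi_{x_t}\rangle$ and $\beta_t(x)=\eta^2v\langle\phi_x,\Lambda_t^{-1}\phi_x\rangle$.
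> 4. Set $\omega_t=(1+u_t+u_t^2/2)e^{\beta_t}$ and $\pi_{t+1}(d\mathbf a)\propto\omega_t(a_t)\,\pi_t(d\mathbf a)$.

### 3.1 Main results

**Theorem 1 (Regret without the expert).** *Let Assumptions 1 and 2 hold, and let $q\ge1$, $A\ge1$ and $0<\alpha<1$. Suppose that $R_N(\mathcal M,q)\le AN^\alpha$ for all $N\le T$. Then, for every real $n\ge1$ with $n\gamma(qn)\le\log^*T$,*

$$R_T(\mathcal M,0)\le C\,T\sqrt{D_n/n},$$

*where $C$ depends only on $\sigma$, $\alpha$ and $A$.*

The factor $\sqrt{D_n/n}$ is the usual average regret bound for a static problem with horizon $n$. Losing the expert can thus shrink the effective horizon from $T$ to less than a constant times $\log^*T$. The next theorem shows that this does happen.

**Theorem 2 (The value of the expert).** *Take a standard kernel, $\alpha\in[\alpha_k,1)$, $q\ge1$ and $T\ge2$. Let $n$ be the smallest real number $n\ge1$ with $n\bar\gamma(qn)\ge\log^*T$. There are $c,C>0$, depending only on the kernel, $\sigma$ and $\alpha$, such that*

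$$\begin{aligned}
c\,n^{-1/2}&\le V_T(q)/T\le C\,n^{-1/2}&&(K\text{ arms}),\\
c\,n^{-1/2}&\le V_T(q)/T\le C\,n^{-1/2}\log^{(d+1)/2}(2n)&&(\text{SE}),\\
c\,n^{-\nu/(2\nu+d)}\log^{-3/2}(2n)&\le V_T(q)/T\le C\,n^{-\nu/(2\nu+d)}&&(\text{Matérn}).
\end{aligned}$$

Write $\ell=\log^*T$. For $K$ arms, solving for $n$ gives

$$V_T(q)\asymp T\min\Big\{1,\sqrt{\log(2q\ell)/\ell}\Big\}.$$

For fixed $q$, we obtain $V_T(q)=T\ell^{-1/2+o(1)}$ for the SE kernel and $V_T(q)=T\ell^{-\nu/(2\nu+2d)+o(1)}$ for the Matérn kernel.

**Corollary 1 (The critical query rate).** *Let $q_T\ge1$.*

*(a) For any kernel, suppose that $R_T(\mathcal M,0)=\Omega(T)$, that $q_T$ is nondecreasing, and that $R_T(\mathcal M,q_T)=O(T^\alpha)$ with $\alpha<1$. Then $\gamma(q_T)=\Omega(\log^*T)$.*

*(b) In the setting of Theorem 2, $V_T(q_T)=\Omega(T)$ if and only if $\gamma(q_T)=\Omega(\log^*T)$. The same holds with $\bar\gamma$ in place of $\gamma$.*

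The critical rate in (b) is $2^{\Theta(\log^*T)}$ for $K$ arms, and of order $(\log^*T)^{1+2\nu/d}$ for the Matérn kernel.

The extremal model in (2) may depend on $T$. A single model can also exhibit the separation at all horizons.

**Corollary 2.** *For $K\ge8$ arms and for the SE kernel, there is a model with*

$$R_T(\mathcal M,2)=O(\sqrt T)\qquad\text{and}\qquad R_T(\mathcal M,0)=\Omega\Big(T\sqrt{\log\log^*T/\log^*T}\Big).$$

### 3.2 Role of the expert

In the extremal models, the values of poor actions contain an encoded forecast of the future maximizers. The expert reads this forecast at no cost in regret, whereas a bandit learner pays as much to read it as it would gain. One forecast serves a range of horizons from about $L$ to about $2^L$. Serving all horizons up to $T$ therefore takes about $\log^*T$ forecasts, and the kernel limits how many fit in the rewards. Theorem 1 shows that no other mechanism does substantially better.

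Three features of the setting matter.

- **Noise.** Theorem 1 fails for an exact expert. One exact query before each action gives zero regret on the sequences of Remark 1.
- **Timing.** Theorem 1 allows queries before the action. The policies in the lower bounds use only answers from earlier steps, so they also work when queries follow the action, as in [12].
- **Budget.** Theorem 1 applies in particular under a cap of $q$ queries at each step, or when only previously played points can be queried. The lower bounds use bursts of queries at arbitrary points, and we do not claim them under these restrictions.

## 4 Proofs of main theorems and additional results

### 4.1 Proof of Theorem 1

The theorem follows from a statement about an arbitrary chain of horizons.

**Proposition 2.** *Let $q,n\ge1$ and $J\ge1$. Let $1=L_0,L_1,\dots,L_J$ be integers, each dividing the next, such that*

$$R_{L_j}(\mathcal M,q)\le L_j\,2^{-qnL_{j-1}}\qquad(1\le j\le J).\tag{3}$$

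*Then, for all $T\ge L_J$ and with $C_\sigma$ depending only on $\sigma$,*

$$R_T(\mathcal M,0)\le C_\sigma\Big(1+\frac{n\gamma(qn)}J\Big)T\sqrt{D_n/n}.$$

*Proof of Theorem 1.* Let $\ell=\log^*T$. Proposition 1(1) and $n\gamma(qn)\le\ell$ give $n\le3\ell$ and $qn\le e^{2\ell}$. If $\ell$ is below a constant depending on $\alpha$ and $A$, the claim follows from $R_T\le2T$. So we may assume that $\ell$ is large.

Put $a=\lceil(qn+\log_2A)/(1-\alpha)\rceil$ and $L_j=2^{aL_{j-1}}$. These are increasing powers of two, and (3) holds as long as $L_j\le T$.

The numbers $u_j=aL_j$ satisfy $u_j\le u_{j-1}2^{u_{j-1}}\le2^{2^{u_{j-1}}}$. Hence $\log^*L_J\le\log^*a+2J$. Since $qn\le e^{2\ell}$, we have $\log^*a<\ell/3$ for large $\ell$. The choice $J=\lfloor\ell/3\rfloor$ then gives $L_J<T$ and $n\gamma(qn)/J\le4$, and Proposition 2 applies. ∎

### 4.2 Regret proof

We now prove Proposition 2. Set $N=L_J$ and $\varepsilon=\sqrt{D_n/n}$. Until the last step, $f$ is random with an arbitrary finitely supported law on $\mathcal M$. Every mutual information with $f$ is therefore finite.

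**A noisy summary of each reward.** Take the design $\mu$ of Proposition 1(3), with support points $z_i$ and weights $\mu_i$. Let $Sg=(\sqrt{n\mu_i}\,g(z_i))_i$, so that $S^*S=n\Sigma_\mu$. With independent standard Gaussian vectors $\xi_t$, define

$$Z_t=Sf_t+\xi_t,\qquad\hat f_t=(\mathrm{Id}+S^*S)^{-1}S^*Z_t.$$

Given $f$, the error $\hat f_t(x)-f_t(x)$ is Gaussian. Its mean is $-\langle\phi_x,(\mathrm{Id}+S^*S)^{-1}f_t\rangle$ and its variance is $\|S(\mathrm{Id}+S^*S)^{-1}\phi_x\|^2$. Both the squared mean and the variance are at most $\langle\phi_x,(\mathrm{Id}+S^*S)^{-1}\phi_x\rangle$. Thus, for all $x$,

$$\big|\mathbb E[\hat f_t(x)\mid f]-f_t(x)\big|\le\varepsilon,\qquad\operatorname{Var}(\hat f_t(x)\mid f)\le\varepsilon^2.\tag{4}$$

Since $\operatorname{Cov}(f_t)\preceq\mathrm{Id}$, the Gaussian maximum entropy bound gives

$$\mathrm I(f;Z_t)\le\tfrac12\log\det(\mathrm{Id}+SS^*)\le\gamma(n).\tag{5}$$

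**The parallel runs.** Cut $\{1,\dots,N\}$ into consecutive *$j$-blocks* of length $L_j$. For $1\le j\le J$, choose a policy $\mathsf A_j$ with horizon $L_j$, query rate $q$ and worst-case expected regret at most $2L_j2^{-qnL_{j-1}}$. Run it afresh on every $j$-block. By Assumption 2, its guarantee holds on each of them.

All runs face the same $f$. Their noises and random seeds are independent of each other and of the $\xi_t$. The *transcript* of a run consists of its seed and its evaluations.

For a $(j-1)$-block $b$, let $H_b^-$ and $H_b^+$ be the transcript of the current run of $\mathsf A_j$ just before and just after $b$. With $Z_b=(Z_t)_{t\in b}$, define

$$\mathcal I_j=\sum_{(j-1)\text{-blocks }b}\mathrm I(Z_b;H_b^-).$$

This measures what $\mathsf A_j$ knows about each block before entering it.

**Lemma 1 (The scales share one information budget).**

$$\sum_{j=1}^J\mathcal I_j\le N\Big(2\gamma(qn)+\frac J{n\sigma^2}\Big).$$

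*Proof.* For a $j$-block $B$, let $W_B^j$ consist of $Z_B$ and of all transcripts of $\mathsf A_1,\dots,\mathsf A_j$ inside $B$. Put $\Phi_j=\sum_B\mathrm I(f;W_B^j)$. Then $\Phi_J\ge0$, and $\Phi_0\le N\gamma(n)$ by (5).

Fix a $j$-block $B$ with $j\ge1$. Let $b$ range over its $(j-1)$-blocks in order, and write $W_b=W_b^{j-1}$. We reveal the seed of $\mathsf A_j$ and then, for each $b$, first $W_b$ and then $H_b^+$. The chain rule gives

$$\mathrm I(f;W_B^j)=\sum_b\mathrm I(f;W_b\mid W_{<b},H_b^-)+\sum_b\mathrm I(f;H_b^+\mid W_{\le b},H_b^-).\tag{6}$$

The policies $\mathsf A_1,\dots,\mathsf A_{j-1}$ all restart at the beginning of $b$. So, given $f$, the variable $W_b$ is independent of $(W_{<b},H_b^-)$. It follows that

$$\mathrm I(f;W_b\mid W_{<b},H_b^-)=\mathrm I(f;W_b)-\mathrm I(W_b;W_{<b},H_b^-)\le\mathrm I(f;W_b)-\mathrm I(Z_b;H_b^-).$$

Let $\mathcal G_j$ be the last sum in (6), added over all $j$-blocks $B$. We have shown that

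$$\mathcal I_j\le\Phi_{j-1}-\Phi_j+\mathcal G_j.\tag{7}$$

It remains to bound $\sum_j\mathcal G_j$. For each $t$, list all evaluations of $f_t$: first those of $\mathsf A_1$ in their order, then those of $\mathsf A_2$, and so on. Let $\lambda=2J/(n\sigma^2)$. For an evaluation $(x,y)$ in this list, let $p$ be the density of $\mathcal N(f_t(x),\sigma^2)$. Let $\bar p$ be the predictive density at $x$ of Gaussian process regression on the earlier entries of the list, with prior covariance $k/\lambda$ and noise variance $\sigma^2$.

If the evaluation is made by $\mathsf A_j$ during $b$, then $\bar p$ is a function of $W_b$ and the current transcript of $\mathsf A_j$. Drawing the answers from $\bar p$ therefore defines a conditional law for $H_b^+$ given $(W_{\le b},H_b^-)$ that does not involve $f$. Conditional mutual information is at most the expected divergence from any such law. Hence

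$$\mathcal G_j\le\mathbb E\sum_{\text{evaluations of }\mathsf A_j}\log\frac{p(y)}{\bar p(y)}.\tag{8}$$

Add (8) over $j$ and group the terms by $t$. Suppose that the list for $t$ has $n_t$ entries, with answers $\mathbf y$, true values $\mathbf f$ and kernel matrix $\mathbf K$. The product of the predictive densities is the $\mathcal N(0,\sigma^2\mathrm{Id}+\mathbf K/\lambda)$ density at $\mathbf y$. This is an algebraic identity, valid however the points were selected. The terms for $t$ therefore sum to

$$\frac12\log\det\Big(\mathrm{Id}+\frac{\mathbf K}{\lambda\sigma^2}\Big)+\frac12\mathbf y^\top\Big(\sigma^2\mathrm{Id}+\frac{\mathbf K}\lambda\Big)^{-1}\mathbf y-\frac{|\mathbf y-\mathbf f|^2}{2\sigma^2}\ \le\ \gamma\Big(\frac{n_t}{\lambda\sigma^2}\Big)+\frac\lambda2.\tag{9}$$

To see the inequality, note that the quadratic form in $\mathbf y$ equals $\min_{g\in\mathcal H_k}\{|\mathbf y-\mathbf g|^2/\sigma^2+\lambda\|g\|_k^2\}$, where $\mathbf g$ lists the values of $g$, and take $g=f_t$.

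On every outcome, $\sum_tn_t\le2qJN$. By concavity of $\gamma$,

$$\sum_j\mathcal G_j\le N\big(\gamma(qn)+J/(n\sigma^2)\big).$$

Summing (7) over $j$ finishes the proof. ∎

From now on, fix $j$ such that

$$\mathcal I_j\le\frac Nn\Big(\frac{2n\gamma(qn)}J+\frac1{\sigma^2}\Big).\tag{10}$$

**Lemma 2 (Foresight).** *For each $(j-1)$-block $b$, there is a plan $\hat x_b=(\hat x_t)_{t\in b}$, computed from $H_b^-$ and fresh randomness, such that $\mathbb E\sum_{t\le N}r(f_t,\hat x_t)\le(2+12/\sigma^2)N/n$.*

*Proof.* Let $L=L_{j-1}$. Using fresh randomness, draw $f'$ from the posterior law of $f$ given $H_b^-$. Simulate $\mathsf A_j$ through $b$ with answers generated from $f'$, and let $\hat x_b$ be the simulated actions.

Choose $b$ uniformly. Consider two laws for the tuple formed by $b$, $H_b^-$, $f$, $f'$ and the continuation of the run through $b$. Under $\mathbb Q$ the continuation is generated from $f'$, and under $\mathbb P$ it is generated from $f$.

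The pair $(H_b^-,f')$ has the same law as $(H_b^-,f)$. So the simulation makes as many evaluations on average as the real run, which is at most $2qL$. Each evaluation contributes at most $2/\sigma^2$ to the divergence, and therefore $\mathrm{KL}(\mathbb Q\|\mathbb P)\le4qL/\sigma^2$.

Let $Y=\frac1{2L}\sum_{t\in b}r(f_t,x_t)\in[0,1]$, where the $x_t$ are the actions of the continuation. The choice of $\mathsf A_j$ gives $\mathbb E_{\mathbb P}Y\le2^{-qnL}$. Data processing to a Bernoulli variable with conditional mean $Y$ gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb E_{\mathbb Q}Y\cdot\log(1/\mathbb E_{\mathbb P}Y)-\log2.$$

Hence $\mathbb E_{\mathbb Q}Y\le(1+6/\sigma^2)/n$. The expected regret of the plans is $2N\,\mathbb E_{\mathbb Q}Y$. ∎

For a sequence of functions $g=(g_t)$, put $\Psi(g)=\log\int e^{\eta\sum_tg_t(a_t)}\pi(d\mathbf a)$. The following guarantee is proved in Appendix B.

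**Lemma 3.** *For every $\pi$ and every fixed $f\in\mathcal B^N$, Algorithm 1 satisfies $\eta\,\mathbb E\sum_tf_t(x_t)\ge\Psi(f)-19N/n$.*

*Proof of Proposition 2.* Let $\pi^b$ be the unconditional law of $\hat x_b$, and let $\pi=\bigotimes_b\pi^b$. Apply the Donsker–Varadhan inequality to the law of $\hat x_b$ given $Z_b$, with reference $\pi^b$. After averaging,

$$\mathbb E\log\int e^{\eta\sum_{t\in b}\hat f_t(a_t)}\,d\pi^b\ \ge\ \eta\,\mathbb E\sum_{t\in b}\hat f_t(\hat x_t)-\mathrm I(Z_b;\hat x_b).$$

By data processing, $\mathrm I(Z_b;\hat x_b)\le\mathrm I(Z_b;H_b^-)$. Moreover $(f,\hat x)$ is independent of $(\xi_t)$, so the bias bound in (4) applies at $\hat x_t$. Summing over $b$ gives

$$\mathbb E\Psi(\hat f)\ge\eta\,\mathbb E\sum_tf_t(\hat x_t)-\eta\varepsilon N-\mathcal I_j.$$

In the other direction, Jensen's inequality over the independent $\xi_t$ and (4) give

$$\mathbb E\Psi(\hat f)\le\mathbb E\Psi(f)+N(\eta\varepsilon+\eta^2\varepsilon^2/2).$$

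We have $\eta\varepsilon\le1/n$ and $1/(\eta n)=\sqrt v\,\varepsilon$. By Lemma 3, Algorithm 1 with this $\pi$ satisfies

$$\mathbb E\sum_tr(f_t,x_t)\le\mathbb E\sum_tr(f_t,\hat x_t)+\sqrt v\,\varepsilon\,(22N+n\mathcal I_j).$$

By Lemma 2, (10) and $1/n\le\varepsilon$, the right side is at most $C_\sigma(1+n\gamma(qn)/J)N\varepsilon$.

This bound holds for every finitely supported law of $f$. On a finite subset of $\mathcal M$, the regret vectors of randomized policies form a bounded convex set. The minimax theorem therefore gives the same bound for the minimax regret on that subset.

Finally, $\mathcal B^N$ is totally bounded in the supremum norm, by the Arzelà–Ascoli theorem. If two sequences are within $\delta$ of each other, Pinsker's inequality shows that the expected regrets of any expert-free policy on them differ by at most $2N\delta+N^{3/2}\delta/\sigma$. Finite $\delta$-nets with $\delta\to0$ extend the bound to $R_N(\mathcal M,0)$, and (1) extends it to $T\ge N$. ∎

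### 4.3 Proof of Theorem 2

For the lower bounds we need rewards that store data without moving their maximizer.

**Definition 1.** Let $m,h\ge1$ and $M\ge2$ be integers, $\Delta>0$ and $\kappa\in(0,1]$. A *memory* $w$ consists of a clock in $\{0,\dots,m-1\}$ and $h$ registers, each with $8M^2$ possible values. A *carrier* consists of points $z_s$ and functions $G_s,F_{s,w}\in\mathcal B$, indexed by states $s\in\{1,\dots,M\}$ and memories $w$, with the following properties.

- **(C1)** $r(F_{s,w},z_s)=0$, and $r(F_{s,w},z_{s'})\le\Delta$ for all $s'$.
- **(C2)** The clock, or any one register, can be *read* from at most $qm/10$ evaluations of $F_{s,w}$, with error probability at most $2^{-8}$ for all $(s,w)$.
- **(C3)** For all $x$, $r(F_{s,w},x)\ge r(G_s,x)$ and $(F_{s,w}(x)-G_s(x))^2\le r(F_{s,w},x)/(m\Delta)$.
- **(C4)** If $s$ is uniform, any expert-free policy that plays $G_s$ for $m$ steps has regret below $\kappa m\Delta$ with probability at most $3/4$.

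**Proposition 3.** *Given a carrier, there is a model $\mathcal M$ such that*

$$R_N(\mathcal M,q)\le\Delta\min\{N,10\sqrt{mN}\}\ \text{ for all }N,\qquad R_T(\mathcal M,0)\ge c_\sigma\kappa\Delta T\ \text{ if }\log^*T<mh,$$

*where $c_\sigma>0$ depends only on $\sigma$. The first bound is attained by policies that play only the points $z_s$.*

*Proof.* **Codes.** For each $L$, there are $M^L$ words of length $L$ over $4M^2$ letters with pairwise Hamming distance greater than $L/2$. Indeed, a ball of radius $L/2$ has at most $2^L(4M^2)^{L/2}=(4M)^L$ elements, so the Gilbert–Varshamov greedy choice produces that many words. Suppose that letters are misread independently with probability at most $2^{-8}$. Nearest-word decoding then fails with probability at most $2^L(2^{-8})^{L/4}=2^{-L}$.

**The model.** Let $J=mh-1$ and $P=\tau_J$. Cut time into blocks of $m$ steps, and take any $P$-periodic sequence of states $(s_i)$. During block $i$ the reward is $F_{s_i,w}$, and the clock shows the position within the block. There are $mh$ pairs (position, register). We call them *channels* and number them $0,\dots,J$.

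Channel $J$ shows $s_i$. For $j<J$, group the blocks into *frames* of $\tau_j$ blocks. During a frame, channel $j$ spells out the codeword of the $\tau_j$ states of the next frame, one letter per block. It also shows a marker bit, equal to 1 exactly in the first block of a frame.

Let $\mathcal M$ consist of all these sequences and all their time shifts.

**With the expert.** Playing only the points $z_s$ costs at most $\Delta N$, by (C1). This settles the case $N\le m$. For $N>m$, let $\rho=\lceil\sqrt{N/m}\rceil$. A *careful read* repeats a read $\rho$ times and returns the most frequent result. It fails with probability at most $2^\rho(2^{-8})^{\rho/2}=8^{-\rho}$.

The policy reads the clock carefully at the first step. It plays $z_1$ until it has a prediction $\hat s$ of the current state, and $z_{\hat s}$ from then on.

- If $\rho\ge P$, it reads channel $J$ carefully in the first $P$ complete blocks. By periodicity, this predicts all later states.
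- Otherwise, it takes $j<J$ with $\tau_j\le\rho<\tau_{j+1}$. It reads channel $j$ carefully in the first $\tau_j$ complete blocks, which locates the frames. It then reads that channel once per block and decodes each complete frame. If it did not find exactly one marker, it stops querying.

There are at most $\rho(\rho+1)+\lceil N/m\rceil\le10N/m$ reads, so the query rate is $q$. Some careful read fails with probability at most $(\rho+1)8^{-\rho}\le1/\rho$. If none fails, mistakes occur only in the first $1+3\rho$ blocks and in wrongly decoded frames. A frame is wrongly decoded with probability at most $2^{-\tau_j}=1/\tau_{j+1}<1/\rho$. The expected regret is thus at most

$$\Delta(4\rho m+2N/\rho)\le10\Delta\sqrt{mN}.$$

**Without the expert.** Take an unshifted sequence whose first $P$ states are independent and uniform. Fix a policy with horizon $mP$, and let $R$ be its expected regret. Let $\mathbb P$ be the joint law of the states and the transcript. Let $\mathbb P_0$ be this law when the reward in block $i$ is $G_{s_i}$ instead. By (C3),

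$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le R/(2\sigma^2m\Delta).$$

Let $X$ count the blocks $i$ in which $\sum_tr(G_{s_i},x_t)<\kappa m\Delta$. Under $\mathbb P_0$, the state $s_i$ is independent of everything before block $i$. So (C4) gives

$$\mathbb E_{\mathbb P_0}e^X\le\big((1+3e)/4\big)^P\le e^{5P/6}.$$

By the Donsker–Varadhan inequality, $\mathbb E_{\mathbb P}X\le5P/6+\mathrm{KL}(\mathbb P\|\mathbb P_0)$. Using (C3) again,

$$R\ge\kappa m\Delta\,(P-\mathbb E_{\mathbb P}X)\ge\kappa\Delta mP/6-R/(2\sigma^2).$$

This proves the lower bound at horizon $mP$. If $\log^*T<mh$, then $T\le P$, and (1) transfers the bound to $T$. ∎

The carriers are built in Appendix C.

**Proposition 4.** *For each standard kernel, there are $c_0\in(0,1/10]$ and $c,\kappa,m_0>0$, depending only on the kernel and $\sigma$, with the following property. For all $q\ge1$ and all integers $m\ge m_0$, there is a carrier with $\Delta=c_0m^{\alpha_k-1}$ and*

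$$h\ge c\,\bar\gamma(qm)\quad(K\text{ arms and SE}),\qquad h\ge c\,\bar\gamma(qm)/\log^3m\quad(\text{Matérn}).$$

*Proof of Theorem 2.* For the upper bounds, choose $C_1>1$ with $\gamma\le C_1\bar\gamma$ on $[1,\infty)$. If $n\le C_1$, use $V_T\le2T$. Otherwise $n\bar\gamma(qn)=\log^*T$, so Theorem 1 applies with $n/C_1$. Proposition 1(2) and (4) then give the three bounds.

For the lower bounds, take $m=\lceil C_2n\rceil$ for $K$ arms and SE, and $m=\lceil C_2n\log^3(2n)\rceil$ for Matérn. For a large enough constant $C_2$, we have $m\ge m_0$, and Proposition 4 gives

$$mh>n\bar\gamma(qn)\ge\log^*T.$$

Since $1/2\le\alpha_k\le\alpha$, the model of Proposition 3 satisfies

$$R_N(\mathcal M,q)\le m^{\alpha_k-1}\min\{N,\sqrt{mN}\}\le N^\alpha\quad\text{for all }N.$$

It therefore qualifies in (2), and $V_T(q)\ge c_\sigma\kappa c_0\,Tm^{\alpha_k-1}$. ∎

### 4.4 Proofs of the corollaries

*Proof of Corollary 1.* For (a), suppose that $R_T(\mathcal M,0)\ge cT$ for large $T$. As $q_T$ is nondecreasing, $R_N(\mathcal M,q_T)\le AN^\alpha$ for all $N\le T$, with $A$ independent of $T$. By Proposition 1(2), we can fix $n$ with $C\sqrt{D_n/n}<c$, where $C$ is the constant of Theorem 1. That theorem and the concavity of $\gamma$ then force

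$$\log^*T<n\gamma(q_Tn)\le n^2\gamma(q_T).$$

For (b), the constant $C$ does not depend on the model. The same argument thus shows that $V_T(q_T)=\Omega(T)$ implies $\gamma(q_T)=\Omega(\log^*T)$. This implies $\bar\gamma(q_T)=\Omega(\log^*T)$. In that case the number $n$ of Theorem 2 is bounded, and so $V_T(q_T)=\Omega(T)$. ∎

*Proof of Corollary 2.* Use the carriers of Appendix C.1 with six fixed storage functions, $q=1$ and $m=16^i\ge m_0$. They have $h\asymp\log m$ and share the points $z_1,z_2$. Let $\mathcal M$ be the union of the resulting models. The smallest such $m$ with $mh>\ell=\log^*T$ is $O(\ell/\log\ell)$, which gives the lower bound.

In these carriers the coefficient $c_1$ lies in $[2m^{-0.26},3m^{-0.26}]$. This interval is at distance at least $m^{-0.26}/2$ from the intervals of the other values of $m$. Also, $c_1$ is an affine function of finitely many reward values, and this function does not depend on $m$.

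A policy with horizon $N$ spends $N$ queries at the first step to estimate $c_1$. It selects the $m$ with the nearest interval, or an arbitrary $m$ if the estimate is not positive. It then follows the policy of Proposition 3. If the true $m$ exceeds $N$, the regret is at most $N\Delta\le\sqrt N$ whatever is selected. Otherwise the selection is wrong with probability $O(e^{-cN^{0.48}})$, and a correct selection gives regret at most $\sqrt N$. ∎

## 5 Conclusion

Over time-invariant models with Gaussian noise, the worth of an expert that restores a polynomial regret rate is bounded through the equation $n\gamma(qn)=\log^*T$. The bound holds for every kernel. For rates no faster than the static one, it is attained up to constants for $K\ge8$ arms, and up to powers of $\log\log^*T$ for the SE and Matérn kernels. Since $\log^*T$ is small at any practical horizon, time invariance alone gives no useful guarantee once the expert is dropped.

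Our results concern information and not computation: the expert-free policy is not efficient, and the extremal models are designed for the purpose. We leave open the exact value of the expert under a per-step cap on queries, and for exponents $\alpha<\alpha_k$.

# Supplementary material

We use one standard fact about the Matérn-$\nu$ kernel [21, Chapter 10]. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Its RKHS on $\mathcal D$ consists of the restrictions, with the minimal extension norm.

## A Proof of Proposition 1

(1) The map $\mu\mapsto\log\det(\mathrm{Id}+\Sigma_\mu)$ is concave and monotone on finite measures, and $2\gamma(u)$ is its supremum over measures of mass $u$. A point mass at a point with $k(x,x)=1$ gives the lower bound.

(2) The inequality $z/(1+z)\le\log(1+z)$ gives $D_n\le1+2\gamma(n)$, and $\gamma(n)\ge\frac12\log2>\frac13$. For $\delta>0$, compactness gives a subspace of some finite dimension $p$ that is within $\delta$ of every $\phi_x$. The eigenvalues of $\Sigma_\mu$ beyond the $p$-th then sum to at most $\delta^2$, so $D_n\le1+p+n\delta^2$. For $K$ arms, take $p=K$ and $\delta=0$.

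(3) This is the Kiefer–Wolfowitz argument [10]. The map $\mu\mapsto\Sigma_\mu$ is continuous from the weak topology to the trace norm, so $\log\det(\mathrm{Id}+n\Sigma_\mu)$ has a maximizer. Differentiating towards the point mass at $x$ gives

$$\langle\phi_x,(\mathrm{Id}+n\Sigma_\mu)^{-1}\phi_x\rangle\le\operatorname{tr}[\Sigma_\mu(\mathrm{Id}+n\Sigma_\mu)^{-1}]\le(D_n-1)/n.$$

A close enough finitely supported approximation of the maximizer has the required property.

(4) Suppose that $\sum_i\varphi_i(x)\varphi_i(x')-k(x,x')$ is a positive semidefinite kernel. Monotonicity and subadditivity of $\log\det(\mathrm{Id}+\cdot)$ on positive semidefinite matrices give

$$2\gamma(u)\le\sum_i\log(1+u\|\varphi_i\|_\infty^2).$$

For $K$ arms, use the $K$ indicator functions.

For SE, let $\zeta(x)=e^{-|x|^2/(2l^2)}$. The Taylor expansion of $k$ has features $\varphi_{\mathbf i}(x)=\zeta(x)x^{\mathbf i}/(l^{|\mathbf i|}\sqrt{\mathbf i!})$ for $\mathbf i\in\mathbb N^d$. They satisfy $\|\varphi_{\mathbf i}\|_k\le1$ and $\|\varphi_{\mathbf i}\|_\infty^2\le(d/l^2)^{|\mathbf i|}/|\mathbf i|!$. For large $u$, each term with $|\mathbf i|\le C\log u/\log\log u$ is $O(\log u)$. If $C$ is large enough, the remaining terms sum to $O(1)$.

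For Matérn, extend a function to $\mathbb R^d$, multiply it by a smooth cutoff and periodize it. This maps $\mathcal H_k$ boundedly into a periodic Sobolev space of order $\nu+d/2$, and preserves the values on $\mathcal D$. So $k$ is dominated on $\mathcal D$ by a multiple of the periodic kernel. The latter has sine and cosine features with $\|\varphi_{\mathbf i}\|_\infty^2\le C(1+|\mathbf i|)^{-(2\nu+d)}$ for $\mathbf i\in\mathbb Z^d$, and the sum is $O(u^{d/(2\nu+d)})$. ∎

## B Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given the history before step $t$, and let $s_t(x)=\langle\phi_x,\Lambda_t^{-1}\phi_x\rangle\le n$. Then $0\le\beta_t\le1$ and $\eta\le1$. We have

$$\mathbb E_tu_t(x)=\eta f_t(x)-\frac\eta n\langle\phi_x,\Lambda_t^{-1}f_t\rangle.$$

By Cauchy–Schwarz and $\mathbb E_t[y_t^2\mid x_t]\le v$, pointwise in $x$,

$$|\mathbb E_tu_t-\eta f_t|\le\eta\sqrt{s_t/n}\le\tfrac12(1/n+\beta_t),\qquad\mathbb E_tu_t^2\le\beta_t.$$

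The inequality $(1+u+u^2/2)(1-u+u^2/2)\ge1$ implies $\log(1+u+u^2/2)\ge u-u^2/2$. Therefore

$$\mathbb E_t\log\omega_t\ge\eta f_t-\frac1{2n},\qquad\mathbb E_t\omega_t\le e^{\eta f_t+\frac1{2n}+2\beta_t}\le e^{\frac1{2n}}(1+\eta f_t+\eta^2+18\beta_t).\tag{11}$$

Let $\Omega=\int\prod_t\omega_t(a_t)\,\pi(d\mathbf a)=\prod_t\int\omega_t\,dp_t$. Since $\int\beta_t\,dp_t\le\eta^2v(D_n-1)$, we have $\int(\eta^2+18\beta_t)\,dp_t\le18/n$. Jensen's inequality and the second part of (11) give

$$\mathbb E\log\Omega\le\eta\,\mathbb E\sum_tf_t(x_t)+18.5\,N/n.$$

Let $\pi^\star\propto e^{\eta\sum_tf_t(a_t)}\pi$, which is not random. The Donsker–Varadhan inequality and the first part of (11) give

$$\mathbb E\log\Omega\ge\int\sum_t\mathbb E\log\omega_t(a_t)\,d\pi^\star-\mathrm{KL}(\pi^\star\|\pi)\ge\Psi(f)-\frac N{2n}.$$

The two bounds together prove the lemma. ∎

## C Proof of Proposition 4

Write $U=qm$. We first choose $c_0\le\min\{1/10,\sigma\}$ small enough, and then $m_0$ large enough.

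### C.1 Finitely many arms and the SE kernel

Take $M=2$. We use fixed points $z_1,z_2$ and fixed functions $u_1,u_2,g\in\mathcal H_k$ with values in $[0,1]$, such that

$$u_s(z_s)=0,\qquad g(z_1)=g(z_2)=0,\qquad u_1+u_2\ge2\kappa>0.$$

We also use $Q\ge6$ *storage functions* $g_i\in\mathcal H_k$ with $0\le g_i\le g$. With $\Delta=c_0m^{-1/2}$ and $\theta=m^{-1/4}U^{-0.01}$, put

$$G_s=-\Delta u_s-c_0g,\qquad F_{s,w}=G_s-c_0\sum_{i=1}^Qc_ig_i.$$

Each $c_i$, $1\le i\le Q$, takes one of $\lceil U^{1/5}\rceil$ equally spaced values in $[2\theta,3\theta]$. Five coefficients encode the clock. Each of the others encodes $\lfloor\frac1{25}\log_2U\rfloor$ registers of 32 values. Thus $h\ge cQ\log U$. We require the following property.

**(P)** Both $Q$ and $\sum_i\|g_i\|_k$ are at most $U^{0.01}$. Each $c_i$ is a known affine function of the values of $F_{s,w}$ on a common set of at most $U^{0.01}$ points, with weights of absolute sum at most $U^{0.01}$.

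Assume (P). Then $\|F_{s,w}\|_k\le c_0(\|u_s\|_k+\|g\|_k+3)\le1$, and likewise $G_s\in\mathcal B$. We check the four conditions.

*(C1)* We have $F_{s,w}\le G_s\le0$, both functions vanish at $z_s$, and $F_{s,w}(z_{s'})\ge-\Delta$.

*(C2)* Spread $\lfloor U/10\rfloor$ evaluations evenly over the points of (P). Each $c_i$ is then estimated with a centered Gaussian error of standard deviation $O(U^{-0.485})$. Its possible values are at least $U^{-0.46}$ apart. For large $m_0$, rounding recovers all coefficients with probability at least $1-2^{-8}$.

*(C3)* The first inequality follows from the proof of (C1). Also $0\le G_s-F_{s,w}\le3c_0m^{-1/4}g$ and $r(F_{s,w},\cdot)\ge c_0g$. Hence $(F_{s,w}-G_s)^2\le9c_0^2\,r(F_{s,w},\cdot)/(m\Delta)$, and $9c_0^2\le1$.

*(C4)* Over $m$ steps, the divergence between the two static problems is at most $m\Delta^2/(2\sigma^2)\le1/2$. Their total variation distance is therefore at most $1/2$. The events $\{\sum_tu_s(x_t)<\kappa m\}$, $s=1,2$, are disjoint. So their probabilities, each under its own $G_s$, average to at most $3/4$. Since $r(G_s,\cdot)\ge\Delta u_s$, the condition follows.

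It remains to choose the functions and verify (P).

*For $K$ arms,* let $z_1,\dots,z_8$ be distinct arms and $Q=6$. Take $u_s=1-\mathbf 1_{z_s}$, $g=1-\mathbf 1_{z_1}-\mathbf 1_{z_2}$ and $g_i=\mathbf 1_{z_{i+2}}$. Then (P) holds for large $m_0$, because

$$F_{s,w}(z_{i+2})-F_{s,w}(z_1)-F_{s,w}(z_2)=-c_0(1+c_i).$$

*For SE,* let $x_1$ denote the first coordinate of $x$, and take $z_1=0$ and $z_2=(1,0,\dots,0)$. With $\zeta$ as in Appendix A, set

$$u_1=x_1\zeta,\qquad u_2=(1-x_1)\zeta,\qquad g=x_1(1-x_1)\zeta.$$

The storage functions are $x^{\mathbf i}g$ for $\mathbf i\in\{0,\dots,p-1\}^d$, so $Q=p^d$. Since $\|\varphi_{\mathbf i}\|_k\le1$, their norms sum to at most $e^{Cp\log p}$.

To recover the coefficients, divide $F_{s,w}$ by $-c_0\zeta$. Subtract the linear interpolation in $x_1$ between the faces $x_1=0$ and $x_1=1$, which removes the term in $u_s$. Then divide by $x_1(1-x_1)$ and subtract 1. The result is the polynomial whose coefficients are the stored values. Lagrange interpolation on the grid $\{\frac1{p+1},\dots,\frac p{p+1}\}^d$ recovers them.

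This uses at most $(p+2)^d$ points. Each univariate Lagrange polynomial has coefficients of absolute sum at most $(2p+2)^p$, so the weights have absolute sum at most $e^{Cp\log p}$. Thus (P) holds with $p=\lfloor c\log U/\log\log U\rfloor$ for a small constant $c$, and $h$ is at least a constant times $\bar\gamma(U)$.

For Corollary 2, use instead the six storage functions $x_1^{i-1}g$, $1\le i\le6$. The points and weights in (P) then do not depend on $m$.

### C.2 The Matérn kernel

Let $\theta=d/(2\nu+d)$. Fix a smooth bump with values in $[0,1]$, supported inside a cube and equal to 1 at its center. Copies $\psi_i$ on disjoint cubes of side $\delta\le1$ satisfy

$$\Big\|\sum_ia_i\psi_i\Big\|_k^2\le C\delta^{-2\nu}\sum_ia_i^2.\tag{12}$$

Indeed, the squared $H^s$ norm is at most $C\delta^{d-2s}\sum_ia_i^2$ for integer $s\ge0$, by scaling and disjointness. The interpolation inequality between Sobolev norms extends this to $s=\nu+d/2$.

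Fix a smooth $g$ with values in $[0,1]$, equal to 0 on $\{x_1\le1/3\}$ and to 1 on $\{x_1\ge2/3\}$. Set

$$M=\lceil m^\theta\rceil,\qquad\Delta=c_0m^{-\nu/(2\nu+d)},\qquad a=\frac{\log m}{\sqrt U},\qquad Q=\big\lfloor(c_0/a)^{2\theta}\big\rfloor.$$

In the first region, place $M$ disjoint bumps $\psi_s$ with side of order $M^{-1/d}$ and centers $z_s$, as in [17]. In the second, place $Q$ disjoint bumps $\chi_i$ with side of order $Q^{-1/d}$. For bits $c_1,\dots,c_Q$, put

$$G_s=\Delta\psi_s-c_0g,\qquad F_{s,w}=G_s-a\sum_{i=1}^Qc_i\chi_i.$$

By (12), these functions have norm at most $Cc_0\le1$. The clock and each register need at most $4\log m$ bits. We can therefore take

$$h=\lfloor Q/(4\log m)\rfloor-1\ge cU^\theta/\log^3m.$$

*(C1)* The maximum is $\Delta$, attained at $z_s$, and the value at every other $z_{s'}$ is 0.

*(C2)* The value at the center of $\chi_i$ is $-c_0-ac_i$. Evaluate each relevant center $\lfloor U/(40\log m)\rfloor$ times. Each bit is misread with probability at most $m^{-1/(640\sigma^2)}$. A union bound over $4\log m$ bits suffices for large $m_0$.

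*(C3)* We have $F_{s,w}\le G_s$, with equal maxima. Where the two functions differ, $r(F_{s,w},x)\ge c_0$. Moreover $a^2\le\log^2m/m\le c_0/(m\Delta)$ for large $m_0$.

*(C4)* Take $\kappa=1/2$, and let $n_s$ count the plays in the support of $\psi_s$. Regret below $m\Delta/2$ requires $n_s>m/2$. Under the reference reward $-c_0g$, these events are disjoint, so their average probability is at most $1/M\le1/4$. The divergence of the reference law from the law under $G_s$, averaged over $s$, is at most $m\Delta^2/(2\sigma^2M)\le1/2$. By Pinsker's and Jensen's inequalities, the average probability under $G_s$ is at most $1/4+1/2$. ∎
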